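# Safe Policy Improvement in Factored Environments That Cannot Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a polynomial, how many trajectories are needed to certify an improvement of a running policy in a factored environment. Some factors may be hidden or arbitrarily complex, so that estimating the dynamics takes exponentially many samples. The dependency structure may be unknown, and the behavior policy may be deterministic. One obstacle is classical: if two plausible environments disagree on the gain of a new policy while their logs are at Hellinger distance $h$, then order $1/h^2$ trajectories are necessary. Our main result is that, up to a polynomial, this is the only obstacle. Under any convex prior knowledge, $O(L^2/h^4)$ trajectories suffice to certify a policy at fixed accuracy and confidence, where $L$ measures only the part of the environment that the agent chooses to model. Both exponents are optimal. As a consequence, a local coverage condition gives safe improvement with polynomially many trajectories, whatever the number of parameters of the unmodeled factors.

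## Introduction

In many applications of Reinforcement Learning (RL), a controller is already deployed and its logs are the only available data. Safe Policy Improvement (SPI) asks for a replacement that, with high probability, performs no worse than this *behavior policy* (Thomas, Theocharous, and Ghavamzadeh 2015; Petrik, Ghavamzadeh, and Chow 2016; Laroche, Trichelair, and Tachet des Combes 2019).

Simão and Spaan (2019a) identified two benefits of independence between state factors in this problem. The amount of data scales with the factored representation instead of the state space. Moreover, experiences can be recombined, so that even a deterministic behavior policy can be improved.

Their algorithm and its successors obtain these benefits by estimating the dynamics (Simão and Spaan 2019b; Uehara and Sun 2022). This requires every factor to be observed and every transition table to be small. Real systems contain factors such as the weather, the wear of a machine or the condition of a patient. If such a factor is recorded, its values rarely repeat, and the components that depend on it never become known. If it is left out, the remaining factors are correlated, and their distribution can have exponentially many parameters.

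Statistics offers a way to avoid model estimation. Over a convex set of distributions, estimating an expectation is essentially as hard as distinguishing the hardest pair of distributions, regardless of dimension (Donoho and Liu 1991). However, independence is not a convex constraint. Passing to the convex hull discards the very assumption that makes a deterministic policy improvable.

Our main contribution shows that independence can be exploited without estimating the model. For every behavior policy and every convex set of assumptions on the independent parts of the environment, the hardest pair of environments determines the sample complexity up to a polynomial (Theorem 1). This polynomial is optimal up to logarithms (Theorem 4). We also derive explicit guarantees from local coverage, including the case of unknown structure (Theorems 2 and 3). The results concern the amount of data, and the algorithm is not computationally efficient.

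## Background

This section introduces factored environments in a form that allows some factors to be left out of the model. It then collects the inequalities used in the analysis.

### Factored Environments

An episode is a vector $x=(x_1,\dots,x_n)$ of finite-valued variables in temporal order, one for each factor or action at each time step. Each variable is an *action*, a *known factor* or an *unknown factor*. A fixed subset of the variables is logged, and the logged part of an episode is called a trajectory.

A policy gives the distribution of each action given the earlier logged variables. A known factor has a given conditional distribution, which may depend on all earlier variables. The return is a known function $R(x)\in[0,1]$. An unknown reward can be treated as one more factor.

A *structure* $G$ specifies:

- a dependency function $D_v$ for each unknown factor $v$, which maps $x_{<v}$ to a finite set of identifiers $\mathcal I_v$;
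- a partition of the unknown factors into *sources* $c=1,\dots,r$.

A *table* for $v$ is a map $\tau_v:\mathcal I_v\to Dom(x_v)$. Let $\mathcal T_c$ be the set of tuples containing one table for each factor of source $c$. An *environment* $M$ consists of a structure and an arbitrary distribution $\mu_c$ on each $\mathcal T_c$. At the start of every episode the sources independently draw their tables, and each unknown factor then takes the value
$$x_v=\tau_v\big(D_v(x_{<v})\big).$$
An ordinary factored MDP is the case in which everything is logged and each source contains one variable.

The structure belongs to a known finite family $\mathcal G$. We measure the size of the problem by
$$L=\max\Big\{1,\ \log(2|\mathcal G|),\ \max_{G\in\mathcal G}\sum_v|\mathcal I_v|\log|Dom(x_v)|\Big\}.$$
Up to logarithms, the last term is the number of transition components summed over time. For binary variables with at most $k\ge1$ parents, $L=O(n2^k+nk\log n)$, even when the parents and sources are unknown. Policies and known factors do not contribute to $L$.

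A class of environments is *convex* if, for each structure, its tuples $(\mu_1,\dots,\mu_r)$ form a convex set. This allows no restriction at all, interval bounds, monotonicity assumptions, and equalities $\mu_c=\mu_{c'}$ that express stationarity. The resulting trajectory distributions usually do not form a convex set.

### Unmodeled Factors

Consider a dynamic Bayesian network with additional factors that the policies, the return and the known factors do not read. Their domains and dynamics are arbitrary. Write each factor as a function of its parents and an independent random seed, and eliminate the additional factors by substitution.

Once the seeds are fixed, each remaining unknown factor is a table. It is indexed by the modeled variables that reach the factor directly or through eliminated factors. Grouping tables that are linked by shared seeds gives independent sources. These tables are the response functions of Balke and Pearl (1994), and the sources are the confounded components of Tian and Pearl (2002).

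The parameters of the eliminated factors do not appear in $L$. Accordingly, $L$ does not bound the cost of learning. A source of $n$ parentless bits can have any distribution on $\{0,1\}^n$, although $L=O(n)$.

### Distances between Distributions

We write $\mathrm{TV}$ for total variation, $\mathrm{KL}$ for relative entropy and $I$ for mutual information. The Hellinger distance is $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. It satisfies $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$, and it does not increase when the same random map is applied to both distributions. Let $\|f\|_P=(\mathbb E_Pf^2)^{1/2}$.

**Lemma 1.** *If $|f|\le m$ and $H(P,Q)\le\kappa$, then*
$$\big|\|f\|_P-\|f\|_Q\big|\le m\kappa,\qquad |\mathbb E_Pf-\mathbb E_Qf|\le 2\kappa\|f\|_P+m\kappa^2 .$$

*Proof.* The first bound is the triangle inequality for the vectors $f\sqrt P$ and $f\sqrt Q$. Cauchy–Schwarz gives $|\mathbb E_Pf-\mathbb E_Qf|\le\kappa(\|f\|_P+\|f\|_Q)$, and the second bound follows. □

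## Safe Policy Improvement

This section states the guarantee we require and the classical lower bound on its cost.

### Optimization Criterion

The agent receives $N$ independent trajectories of a known behavior policy $\pi_b$, together with a finite set $\Pi$ of candidate policies. An unknown controller, possibly reacting to unmodeled factors, fits this setting too. Its recommendation is a logged unknown factor, which $\pi_b$ copies.

It will be useful to draw the tables from a distribution $\nu$ on $\mathcal T_1\times\dots\times\mathcal T_r$ that need not be a product. Let $P^\pi_\nu$ be the resulting distribution of the episode under $\pi$, and let $P_\nu$ be the distribution of the trajectory under $\pi_b$. Define the value and the *gain* by
$$V(\pi,\nu)=\mathbb E_{P^\pi_\nu}R,\qquad \Delta(\pi,\nu)=V(\pi,\nu)-V(\pi_b,\nu).$$
For a fixed structure, all these objects are linear in $\nu$. We identify an environment with $\mu_1\otimes\dots\otimes\mu_r$.

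Let $\mathcal M$ be the class of environments in which safety is required. For each $\pi\in\Pi$, let $\mathcal M_\pi\subseteq\mathcal M$ be the class in which we also want to compete with $\pi$. Let $\epsilon,\delta\in(0,1)$. An *$(\epsilon,\delta)$-certifier* outputs numbers $\underline\Delta(\pi)$ such that, in every $M\in\mathcal M$, with probability at least $1-\delta$,
$$\begin{aligned}
\underline\Delta(\pi)&\le\Delta(\pi,M)&&\text{for all }\pi\in\Pi,\\
\underline\Delta(\pi)&\ge\Delta(\pi,M)-\epsilon&&\text{for all }\pi\in\Pi\text{ with }M\in\mathcal M_\pi .
\end{aligned}\tag{1}$$

The agent deploys the candidate with the largest certificate if that certificate is positive, and keeps $\pi_b$ otherwise. Under (1), the deployed policy is at least as good as $\pi_b$. It is also at most $\epsilon$ worse than any $\pi$ with $M\in\mathcal M_\pi$. We denote by $N^*(\epsilon,\delta)$ the least number of trajectories for which a certifier exists.

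### The Two-Environment Bound

Define the *separation*
$$h(\epsilon)=\inf\big\{H(P_{M_0},P_{M_1}):\ \pi\in\Pi,\ M_0\in\mathcal M,\ M_1\in\mathcal M_\pi,\ \Delta(\pi,M_1)>\Delta(\pi,M_0)+\epsilon\big\}.$$
The following bound is the two-point method of Le Cam (1973).

**Lemma 2.** *If $h(\epsilon)<1$ and $\delta<1/4$, then $N^*(\epsilon,\delta)\ge\dfrac{\log(1/(4\delta))}{2h(\epsilon)^2}$.*

*Proof.* Take a pair as in the definition, at distance $H\le1$. The event $\underline\Delta(\pi)\le\Delta(\pi,M_0)$ has probability at least $1-\delta$ in $M_0$ and at most $\delta$ in $M_1$. Cauchy–Schwarz on this event and on its complement gives
$$e^{-NH^2}\le(1-H^2/2)^N=\sum\sqrt{P_{M_0}^{\otimes N}P_{M_1}^{\otimes N}}\le2\sqrt\delta .\qquad\square$$

## Safe Policy Improvement without Model Estimation

This section proves a converse to Lemma 2. We describe the algorithm, illustrate what it gains from independence, and then analyze it.

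### Improvement by Testing

A *test* maps $N_0$ trajectories to a probability of answering 1. It *separates* two sets of environments $\mathcal M_0$ and $\mathcal M_1$ if it answers $i$ with probability at least $3/4$ in every member of $\mathcal M_i$. These requirements are linear inequalities on the test and do not involve the data.

For each candidate $\pi$ and each $t\in\{-1,-1+\epsilon/2,-1+\epsilon,\dots\}\cap[-1,1]$, put
$$\mathcal M_0=\{M\in\mathcal M:\Delta(\pi,M)\le t\},\qquad \mathcal M_1=\{M\in\mathcal M_\pi:\Delta(\pi,M)\ge t+\epsilon/2\}.\tag{2}$$

> **Algorithm 1** Improvement by testing.
>
> **Input:** $SN_0$ trajectories, where $S=\lceil8\log(5|\Pi|/(\epsilon\delta))\rceil$
> **Output:** Certificates and a safe policy
>
> 1. Split the trajectories into $S$ batches of size $N_0$.
> 2. For each $(\pi,t)$, choose a test that separates the sets (2).
> 3. Run it independently on each batch, and accept $(\pi,t)$ if more than half of the answers are 1.
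> 4. Let $\underline\Delta(\pi)$ be the largest accepted $t$, or $-1$ if there is none.
> 5. Return a maximizer of $\underline\Delta$ if the maximum is positive, and $\pi_b$ otherwise.

### Benefits of Independent Sources

Consider $r$ jobs, each driven by its own hidden state. Each job shows a record of $s$ bits, receives a binary decision, and produces $s$ outcome bits. A deterministic scheduler reads all the records and then makes all the decisions. Each job is a source, and $L=O(rs)$.

A tabular model of the logs has $2^{\Omega(s)}$ components per job. Importance sampling of trajectories is unavailable, because the scheduler is deterministic. The convex theory does not help either: if the jobs could be correlated, the outcome of each decision not taken could be changed without affecting the logs.

With independent jobs, however, the other records act as a randomization device. Suppose that, given a job's own record, each decision has probability at least $1/C$. Theorem 3 below then gives a certifier that uses $\tilde O(r^3s^3C^2/\epsilon^2)$ trajectories. This holds even for candidates whose trajectories all have probability zero under the scheduler.

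### Theoretical Analysis

We first check that it is enough to construct the tests.

**Lemma 3.** *If the tests in step 2 exist, then Algorithm 1 is an $(\epsilon,\delta)$-certifier.*

*Proof.* There are at most $5|\Pi|/\epsilon$ pairs $(\pi,t)$. When $M$ lies in one of the sets (2), Hoeffding's inequality bounds the probability of a wrong vote by $e^{-S/8}$. Hence all such votes are correct with probability at least $1-\delta$.

In that case no $t\ge\Delta(\pi,M)$ is accepted, which gives the first line of (1). If $M\in\mathcal M_\pi$, every grid point $t\le\Delta(\pi,M)-\epsilon/2$ is accepted, which gives the second line. □

A *mixture from* a set of environments is a finite convex combination $\nu$ of members that share a structure. Let $\nu^\times$ be the environment with this structure whose sources have the marginal distributions of $\nu$. We call $\mathcal M_0$ and $\mathcal M_1$ *$\rho$-confusable* if there are mixtures $\nu_0$ from $\mathcal M_0$ and $\nu_1$ from $\mathcal M_1$ such that
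$$H(\nu_0,\nu_0^\times)\le\rho,\qquad H(\nu_1,\nu_1^\times)\le\rho,\qquad H(P_{\nu_0},P_{\nu_1})\le\rho.\tag{3}$$

The next proposition is the core of the analysis. It says that only mixtures with nearly independent sources can obstruct testing. In the proof, an imaginary observer is shown a few complete draws of the tables. These draws make the sources nearly independent from the observer's point of view. They also carry so little information that the agent, who never sees them, soon predicts trajectories almost as well as the observer.

**Proposition 1.** *Let $0<\rho\le1$. Any two sets of environments that are not $\rho$-confusable can be separated using $N_0=\lceil288L^2/\rho^4\rceil$ trajectories.*

*Proof.* Fix a finitely supported prior on pairs $(B,M)$ with $B\in\{0,1\}$ and $M\in\mathcal M_B$. Let $G$ be the structure of $M$, and put $m=\lceil8L/\rho^2\rceil\le9L/\rho^2$.

Given $(B,M)$, draw trajectories $x^1,\dots,x^{N_0}$ and complete tuples of tables $\tau,\sigma^1,\dots,\sigma^m$, all independently from $M$. For $0\le i<m$ and $0\le j<N_0$, define
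$$E_{ij}=(B,G,\sigma^1,\dots,\sigma^i,x^1,\dots,x^j).$$
Let $\nu_{ij}$ be the distribution of $\tau$ given $E_{ij}$. It is a mixture from $\mathcal M_B$. By linearity, the distribution of $x^{j+1}$ given $E_{ij}$ is $P_{\nu_{ij}}$. Let $p_j$ be the distribution of $x^{j+1}$ given only $x^1,\dots,x^j$.

*Step 1: the two predictions are close.* For each $i$, the chain rule gives
$$\sum_{j<N_0}\mathbb E\,\mathrm{KL}(P_{\nu_{ij}}\|p_j)=I(x^1,\dots,x^{N_0};\,B,G,\sigma^1,\dots,\sigma^i)\le(i+1)L.\tag{4}$$
The inequality holds because $(B,G)$ has entropy at most $L$, and so does each tuple of tables given $G$.

*Step 2: the sources are nearly independent.* Fix $j$ and condition on $G$. Write $\tau_c$ for the tables of source $c$ and $\tau_{<c}$ for those of sources $1,\dots,c-1$. Then
$$\begin{aligned}
\mathbb E\,\mathrm{KL}(\nu_{ij}\|\nu_{ij}^\times)
&\overset{(a)}=\sum_cI(\tau_c;\tau_{<c}\mid E_{ij})\\
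&\overset{(b)}=\sum_cI(\tau_c;\sigma^{i+1}_{<c}\mid E_{ij})\\
&\le\sum_cI(\tau_c;\sigma^{i+1}\mid E_{ij}).
\end{aligned}$$
Here (a) is the chain rule. For (b), condition on $(B,M)$. Since the sources are then independent, $(\tau_c,\tau_{<c})$ and $(\tau_c,\sigma^{i+1}_{<c})$ have the same distribution, and both are independent of $E_{ij}$.

Summing over $i$ and using the chain rule again,
$$\sum_{i<m}\mathbb E\,\mathrm{KL}(\nu_{ij}\|\nu_{ij}^\times)\le\sum_cI(\tau_c;\sigma^1,\dots,\sigma^m\mid E_{0j})\le\sum_c\log|\mathcal T_c|\le L.\tag{5}$$
The bound $L$ remains valid after averaging over $G$.

*Step 3: a test for this prior.* Choose $i$ and $j$ uniformly and independently. By (4), (5) and Markov's inequality,
$$\Pr\big(H(\nu_{ij},\nu_{ij}^\times)>\rho\big)\le\frac{L}{m\rho^2}\le\frac18,\qquad
\Pr\big(H(P_{\nu_{ij}},p_j)>\rho/2\big)\le\frac{4mL}{N_0\rho^2}\le\frac18 .$$
The test computes $p_j$ from the prior and the data. It answers 1 exactly when some mixture $\nu$ from $\mathcal M_1$ satisfies $H(\nu,\nu^\times)\le\rho$ and $H(P_\nu,p_j)\le\rho/2$.

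Suppose neither exceptional event occurs. If $B=1$, then $\nu_{ij}$ is such a mixture. If $B=0$, there is no such mixture, since together with $\nu_{ij}$ it would satisfy (3). The average error is therefore at most $1/4$.

*Step 4: removing the prior.* There are finitely many possible batches, so the tests form a compact cube. The error in each environment is an affine function on this cube. For any finite set of labeled environments, the minimax theorem and Step 3 give one test with error at most $1/4$ in all of them. By compactness, one test achieves this on all of $\mathcal M_0$ and $\mathcal M_1$. □

For a convex class, replacing a mixture by the product of its marginals stays inside the class. This turns confusable sets into a single hard pair.

**Theorem 1** (Two environments determine the sample complexity). *Let $\mathcal M$ and every $\mathcal M_\pi$ be convex. For every behavior policy, $N^*(\epsilon,\delta)$ obeys the lower bound of Lemma 2 and*
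$$N^*(\epsilon,\delta)=O\left(\frac{L^2}{\min\{h(\epsilon/4),\epsilon\}^4}\,\log\frac{2|\Pi|}{\epsilon\delta}\right),$$
*with an absolute implied constant. Algorithm 1 attains this upper bound.*

*Proof.* We may assume $h(\epsilon/4)>0$. Put $\rho=\min\{h(\epsilon/4)/4,\ \epsilon/20\}$. By Proposition 1 and Lemma 3, it suffices to show that the sets (2) are not $\rho$-confusable.

Suppose $\nu_0,\nu_1$ satisfy (3). By convexity, $M_0=\nu_0^\times$ lies in $\mathcal M$ and $M_1=\nu_1^\times$ lies in $\mathcal M_\pi$. Linearity gives $\Delta(\pi,\nu_1)-\Delta(\pi,\nu_0)\ge\epsilon/2$. Replacing $\nu_i$ by $M_i$ changes each value by at most $\rho$, so
$$\Delta(\pi,M_1)-\Delta(\pi,M_0)\ge\epsilon/2-4\rho>\epsilon/4 .$$
However, $H(P_{M_0},P_{M_1})\le3\rho<h(\epsilon/4)$, which contradicts the definition of $h$. □

Thus, when $L$ and $\log|\Pi|$ are polynomial in $n$, certification with $\mathrm{poly}(n,1/\epsilon)$ trajectories is possible if and only if $1/h(\epsilon)\le\mathrm{poly}(n,1/\epsilon)$.

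### Guarantees from Local Coverage

We now give explicit sufficient conditions. Throughout this subsection all modeled variables are logged.

Let $v$ be an unknown factor in source $c$ of structure $G$. Its *context* $z_v^G(x)$ lists the identifier of $v$, together with the identifiers and values of the earlier factors of $c$. For a source with one factor, the context is just the dependency identifier.

In any environment, the probability of a prefix $x_{\le v}$ is the product of the conditional probabilities of its actions and known factors with
$$\prod_{c'}\mu_{c'}\big\{\tau_u(D_u(x_{<u}))=x_u\text{ for all }u\in c',\ u\le v\big\}.\tag{6}$$
Hence the distribution $T_v$ of $x_v$ given $x_{<v}$ depends only on the context, and it is the same under all policies. We take it to be uniform when the tables cannot produce the context.

An environment $M$ with structure $G$ *covers $\pi$ with constant $C\ge1$* if, for all unknown factors $v$, all $G'\in\mathcal G$ and all $z,z'$,
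$$P^\pi_M\big(z^G_v=z,\ z^{G'}_v=z'\big)\le C\,P_M\big(z^G_v=z,\ z^{G'}_v=z'\big).\tag{7}$$
For a factored MDP with known structure, this is a per-step version of the factorwise concentrability of Uehara and Sun (2022).

**Theorem 2** (Safe improvement under local coverage). *Let $\mathcal M$ contain all environments with a structure in $\mathcal G$, and let $\mathcal M_\pi$ contain those that cover $\pi$ with constant $C$. Then*
$$N^*(\epsilon,\delta)=O\left(\frac{n^4C^2L^2}{\epsilon^4}\log\frac{2|\Pi|}{\epsilon\delta}\right).$$

In particular, the algorithm remains safe when coverage fails.

*Proof.* Put $\rho=\epsilon/(23n\sqrt C)$. Suppose that mixtures $\nu_0,\nu_1$ from the sets (2) satisfy (3), and let $M_i=\nu_i^\times$. Then $H(P_{M_0},P_{M_1})\le3\rho$. Since everything is logged, $V(\pi_b,\nu_0)$ and $V(\pi_b,\nu_1)$ differ by at most $\rho$. Therefore
$$V(\pi,M_1)-V(\pi,M_0)\ge\epsilon/2-3\rho.\tag{8}$$

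Let $T^i_v$ be the conditional distributions in $M_i$, and let $g_v=\mathrm{TV}(T^0_v,T^1_v)$. This is a function of the two contexts of $v$, with values in $[0,1]$. Let $Q_i$ be the distribution of $x_{<v}$ under $P_{M_i}$. Then
$$\|g_v\|_{P_{M_1}}\le H(Q_1T_v^1,Q_1T_v^0)\le H(Q_1T^1_v,Q_0T^0_v)+H(Q_0,Q_1)\le6\rho .$$
Condition (7) is linear, so it also holds for $\nu_1$. Applying Lemma 1, then (7), then Lemma 1 again,
$$\|g_v\|_{P^\pi_{M_1}}\le\rho+\|g_v\|_{P^\pi_{\nu_1}}\le\rho+\sqrt C\,\|g_v\|_{P_{\nu_1}}\le\rho+7\sqrt C\rho\le8\sqrt C\rho .$$
Coupling the two episodes under $\pi$ one variable at a time gives
$$V(\pi,M_1)-V(\pi,M_0)\le\sum_v\mathbb E_{P^\pi_{M_1}}g_v\le8n\sqrt C\rho .$$
With (8) this implies $\epsilon\le22n\sqrt C\rho$, a contradiction. Proposition 1 and Lemma 3 complete the proof. □

Theorem 2 also applies to causal inference. The effect of one variable on all the others is identifiable exactly when none of its children lies in its confounded component (Tian and Pearl 2002).

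**Corollary 1.** *Consider a known causal graph with independent hidden roots and $n$ observed binary variables, each with at most $k$ observed parents. Suppose $A$ has $s\ge1$ children, none in its confounded component. Suppose also that $A$ and its children take each value with probability at least $\eta$ given their observed and hidden parents. For any $[0,1]$-valued function $R$ of the observed variables, $\mathbb E[R\mid do(A=a)]-\mathbb E[R]$ can be estimated within $\epsilon$, with probability $1-\delta$, from*
$$O\big(n^64^k\eta^{-2s}\epsilon^{-4}\log(2/(\epsilon\delta))\big)$$
*observations, whatever the sizes of the confounded components.*

*Proof.* Treat the natural value $\tilde A$ as an unknown factor, and let its children read an action $A$ instead. Let $\pi_b$ set $A=\tilde A$ and let $\pi$ set $A=a$. Write $y$ for the other observed variables. Comparing the products of conditional probabilities for each value of the hidden roots gives
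$$P^\pi_M(A=a,y)\le\eta^{-1}P_M(A=a,y),\qquad P^\pi_M(\tilde A=\tilde a,y)\le\eta^{-s}P_M(\tilde A=\tilde a,y).$$
Contexts in the source of $\tilde A$ are functions of $(\tilde A,y)$, and all other contexts are functions of $(A,y)$. Hence (7) holds with $C=\eta^{-s}$, and $L\le n2^k$. □

A stronger condition restores the usual rate $\epsilon^{-2}$ and a linear dependence on $L$. Assume now that the structure is known.

To *replay* a context $z$ of $v$, generate $x_{<v}$ with the earlier factors of its source forced to the values listed in $z$. The replay *succeeds* if $z_v(x)=z$. Let $w^\pi(z)$ be the success probability under $\pi$, and let $\mu(z)$ be the probability that the tables of the source agree with $z$. By (6), for $z=z_v(x)$,
$$P^\pi_M(x_{<v})=\mu(z)\Pr(\text{the replay of $z$ under $\pi$ produces }x_{<v}),\qquad P^\pi_M(z)=\mu(z)\,w^\pi(z).\tag{9}$$

We say that $M$ has *overlap $C$* if $w^{\pi_b}(z)\ge1/C$ for every context that some candidate reaches with positive probability. By (9), overlap implies coverage. In an ordinary factored MDP it says that each needed component occurs in an episode with probability at least $1/C$. It is thus the counterpart of the component counters of Simão and Spaan (2019a).

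**Theorem 3** (Safe improvement under overlap). *If the structure is known and $\mathcal M=\mathcal M_\pi$ is the class of environments with overlap $C$, then*
$$N^*(\epsilon,\delta)=O\left(\frac{n^2C^2L}{\epsilon^2}\log^2\frac{2n}{\epsilon}\,\log\frac{2|\Pi|}{\epsilon\delta}\right).$$

*Proof.* Fix a pair of sets (2) and a finitely supported prior on $(B,M)$. By Step 4 of Proposition 1 and Lemma 3, it suffices to find a test with average error at most $1/4$. Choose $j<N_0$ uniformly, and define $p_j$ as before.

*The test.* Let $\bar T_v$ be the distribution of $x_v$ given its context under $p_j$, taken to be uniform where undefined. Let $\bar V_v(x_{\le v})$ be the expected return when the episode is continued using $\pi$, the known factors and the kernels $\bar T$. The test answers 1 if $\bar\Delta=\bar V_0-\mathbb E_{p_j}R$ exceeds $t+\epsilon/4$.

Put $\xi_v=\bar V_v-\bar V_{v-1}\in[-1,1]$. Let $\mathbb E'$ denote expectation given $(j,B,x^1,\dots,x^j)$, and define
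$$e_0=\mathbb E_{p_j}R-\mathbb E'V(\pi_b,M),\qquad e_v=\mathbb E'\,\mathbb E_{P^\pi_M}\xi_v\quad(1\le v\le n).$$
Telescoping gives $\mathbb E'\Delta(\pi,M)-\bar\Delta=\sum_{v=0}^ne_v$. Moreover, $\mathbb E'\Delta(\pi,M)$ is at most $t$ if $B=0$ and at least $t+\epsilon/2$ if $B=1$. By Markov's inequality, it suffices to prove
$$\sum_{v=0}^n\mathbb E|e_v|\le\epsilon/16 .$$
Inequality (4) with $i=0$ gives $\mathbb E|e_0|\le\sqrt{L/N_0}$. For actions and known factors, $e_v=0$.

*One unknown factor.* Fix an unknown factor $v$ and an integer $m\ge1$. Draw fresh tuples $\sigma^0,\dots,\sigma^m$ from $M$, each with independent seeds for the actions and known factors. Use $\sigma^0$ to replay each context under $\pi$, and use $\sigma^1,\dots,\sigma^m$ to replay it under $\pi_b$.

Let $J(z)$ be the index of the first successful replay under $\pi_b$, or $m$ if there is none. With $w=w^{\pi_b}(z)>0$, this truncated geometric variable satisfies
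$$\mathbb E[J(z)\mid M]=\frac{1-(1-w)^m}{w},\qquad\mathbb E[J(z)^2\mid M]\le\frac2{w^2}.$$
If the replay of $z$ under $\pi$ succeeds and produces $x_{<v}$, set
$$f(z,y)=\operatorname{sgn}(e_v)\,J(z)\,\xi_v(x_{<v},y).$$
Otherwise set $f(z,y)=0$. We evaluate $f$ at the context and the value of $v$ in trajectory $x^{j+1}$.

Let $Q$ be the joint distribution of $j$, $B$, the tuples, the seeds and $x^1,\dots,x^{j+1}$. Let $Q'$ be the same, except that $x^{j+1}$ is drawn from $p_j$. Since $\xi_v(x_{<v},\cdot)$ has mean zero under $\bar T_v$, we have $\mathbb E_{Q'}f=0$.

Given $M$, the context $z$ occurs in $x^{j+1}$ with probability $\mu(z)w$. Using (9), and writing $w=w^{\pi_b}(z_v)$,
$$\begin{aligned}
\mathbb E_Qf&=\mathbb E\Big[\operatorname{sgn}(e_v)\,\mathbb E_{P^\pi_M}\big[(1-(1-w)^m)\,\xi_v\big]\Big]\ge\mathbb E|e_v|-e^{-m/C},\\
\mathbb E_Qf^2&\le\mathbb E\,\mathbb E_{P^\pi_M}[2/w]\le2C .
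\end{aligned}$$
The seeds are independent of everything else, so the chain rule in (4) gives $H(Q,Q')^2\le\kappa^2:=(m+2)L/N_0$. Lemma 1 now yields
$$\mathbb E|e_v|\le e^{-m/C}+2\sqrt{2C}\,\kappa+m\kappa^2 .$$
Take $m=\lceil C\log(64n/\epsilon)\rceil$, and take $N_0$ to be a sufficiently large constant multiple of $n^2m^2L/\epsilon^2$. □

## Tightness Analysis

With a single source, the convex theory gives a sample size of order $1/h^2$, with no dependence on $L$. One might therefore suspect that $L^2/h^4$ is an artifact of our proof. This section shows that it is the true worst case.

### Setup

Both constructions hide a label in $\{0,\dots,d\}$ at each of $K$ indices. Under the *even prior*, the labels are independent $\mathrm{Binomial}(d,1/2)$ variables conditioned to be even. The *odd prior* is defined likewise. For any function $\phi$ of one label,
$$\mathbb E_{\rm even}\phi-\mathbb E_{\rm odd}\phi=2^{1-d}\sum_{g=0}^d(-1)^g\binom dg\phi(g).\tag{10}$$
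This vanishes for polynomials of degree less than $d$.

In the first construction, the logs give a weak signal about the average label at an index. A convex class also contains environments that randomize their labels, which could make even and odd labels look alike. Two independent sources expose such randomization by comparing their labels at common indices. By the birthday effect, lists of length $\ell$ can check about $\ell^2/h^2$ indices in this way. Learning the labels then costs about $1/h^2$ trajectories per index.

### Results

**Theorem 4** (Both exponents are optimal). *Let $\ell,q\ge1$ be integers and $d=\lceil\log_2(4\ell^2q^2)\rceil$. There is a problem with a deterministic behavior policy, one candidate $\pi$, and a convex class $\mathcal M=\mathcal M_\pi$ with a known structure and three sources, such that:*

1. *$\ell\le L\le5\ell d$;*
2. *$\epsilon^2/(12qd)\le h(\epsilon)\le1/(2qd)$ for all $\epsilon\in(0,1)$;*
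3. *every algorithm that chooses between $\pi$ and $\pi_b$ using at most $\ell^2q^4$ trajectories makes, in some environment and with probability at least $3/8$, the choice that is worse by $1/2$.*

For fixed $\epsilon<1/2$ it follows that $N^*(\epsilon,1/3)>\ell^2q^4$, while Theorem 1 gives $O(\ell^2q^4d^6)$.

*Proof.* Let $K=\ell^2q^2$. Each source consists of $\ell$ unlogged, parentless factors, which form a list of pairs $(i,g)\in[K]\times\{0,\dots,d\}$. The class requires that the three lists have the same distribution and that the $\ell$ indices of a list be independent and uniform. These constraints are linear. We have $L=3\ell\log(K(d+1))$, which gives the first claim.

The remaining factors are known. A uniformly random entry $(i,g)$ of the third list is selected. The log contains $i$ and a sign $y\in\{-1,1\}$ with mean $g/(2qd)$. A *conflict* is a pair of entries, one from each of the first two lists, with equal indices and different labels. If there is a conflict, the log also shows the parity of $g$.

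There is one binary action. The action of $\pi_b$ earns $1/2$. The action of $\pi$ earns 1 if $g$ is even and 0 otherwise.

*Separation.* The environments with all labels 0 and with all labels 1 have gains $1/2$ and $-1/2$. Their logs differ only in the mean of $y$, which gives $h(\epsilon)\le1/(2qd)$.

For the lower bound, consider any environment. Let $\lambda(g\mid i)$ be the distribution of the label of a random entry given its index. Let $g^*(i)$ be a most likely label, and let $e$ be the average of $1-\lambda(g^*(i)\mid i)$ over $i$. The number $Z$ of conflicts satisfies
$$\mathbb EZ=\frac{\ell^2}{K^2}\sum_i\Big(1-\sum_g\lambda(g\mid i)^2\Big)\ge\frac e{q^2}.$$
Also, $Z$ is at most the number of pairs with equal indices. That number is a sum of $\ell^2$ pairwise independent indicators of mean $1/K$, so $\mathbb EZ^2\le q^{-2}+q^{-4}\le2q^{-2}$. The probability $a$ of a conflict therefore satisfies
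$$a\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{e^2}{2q^2}$$
whenever $e>0$.

Now take two environments, marked by subscripts 0 and 1. Let $\beta_0,\beta_1$ be their probabilities that $g$ is even, and suppose $\xi=|\beta_0-\beta_1|>\epsilon$.

Suppose first that $\max(e_0,e_1)\ge\xi/(8d)$. The log shows "even" with probability $a\beta$ and "odd" with probability $a(1-\beta)$. Write $\beta=\cos^2\theta$ with $\theta\in[0,\pi/2]$. The Hellinger distance is at least the distance between the two plane vectors $\sqrt a(\cos\theta,\sin\theta)$. Since $|\cos^2\theta_0-\cos^2\theta_1|\le|\sin(\theta_0-\theta_1)|$,
$$H\ge\sqrt{\max(a_0,a_1)}\,|\sin(\theta_0-\theta_1)|\ge\frac{\xi}{8\sqrt2\,qd}\cdot\xi\ge\frac{\xi^2}{12qd}.$$

Suppose instead that $e_0,e_1<\xi/(8d)$. The labels $g_0^*(i)$ and $g_1^*(i)$ differ on at least a fraction $\xi-e_0-e_1$ of the indices. The mean label $\bar g(i)$ differs from $g^*(i)$ by at most $de$ on average. Hence
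$$\frac1K\sum_i|\bar g_0(i)-\bar g_1(i)|\ge\xi-(d+1)(e_0+e_1)\ge\xi/2 .$$
The two distributions of $(i,y)$ are then at total variation distance at least $\xi/(8qd)$. This proves the second claim.

*Hardness.* Draw labels $g(1),\dots,g(K)$ from the even or the odd prior. Consider the environment in which every entry with index $i$ has label $g(i)$. It never has a conflict, and its gain is $1/2$ or $-1/2$ respectively.

Take $N\le\ell^2q^4$ trajectories and condition on their indices, whose distribution is the same under both priors. The signs belonging to different indices are then independent. Suppose index $i$ occurs $N_i$ times, and put $u=g(i)/(2qd)\in[0,1/(2q)]$. The density of its signs relative to the uniform distribution is
$$\mathbb E\prod_{t=1}^{N_i}(1+uy_t)=\sum_{F\subseteq[N_i]}\mathbb E\big[u^{|F|}\big]\prod_{t\in F}y_t .$$
By (10) and Parseval's identity, the squared $L_2$ distance between the two densities is at most $\sum_{k\ge d}\binom{N_i}k(2q)^{-2k}$.

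Since $\mathbb E\binom{N_i}k\le(N/K)^k\le q^{2k}$, this sum has expectation at most $\frac43\,4^{-d}$. The expected total variation distance for one index is thus at most $2^{-d}$. Summing over the indices, the two distributions of the data are within $K2^{-d}\le1/4$. The two error probabilities of any algorithm therefore sum to at least $3/4$, which proves the third claim. □

The same phenomenon appears when every modeled variable is logged. For ordinary factored MDPs the sample size is linear in the coverage constant (Uehara and Sun 2022). With unmodeled factors, the exponent 2 of $C$ in Theorems 2 and 3 cannot be lowered.

**Proposition 2.** *For each integer $d\ge2$ there is an $\epsilon>0$ with the following property. For all large $K$, there is a problem with five variables, all logged, a known structure, a deterministic behavior policy, one candidate and $L=O(\log K)$, for which the class of environments with overlap $C=(d+1)K$ has $N^*(\epsilon,1/3)>K^{2-1/d}/2$.*

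*Proof.* The variables are $W,W'\in[K]$ and bits $Z,A,Y$, in this order. The sources are $\{W,Y\}$ and $\{W',Z\}$. The identifier of $Z$ is $\mathbb 1(W=W')$, and the identifier of $Y$ is the action $A$. The return is $Y$. The behavior policy sets $A=Z$, and the candidate sets $A=1$.

Given labels $g(1),\dots,g(K)$, let $W$ and $W'$ be uniform, let $\tau_Z(0)=\tau_Y(0)=0$, and let
$$\Pr(\tau_Z(1)=1\mid W')=\frac{1+g(W')}{d+1},\qquad\Pr(\tau_Y(1)=1\mid W)=\frac1{1+g(W)}.$$
This environment has overlap $(d+1)K$. The value of $\pi_b$ is $1/((d+1)K)$, and the value of the candidate is the average of $1/(1+g(i))$.

By (10), the expectations of this average under the two priors differ by $\gamma=2^{1-d}/(d+1)$. For large $K$, the average is within $\gamma/4$ of its expectation with probability at least $0.99$. A $(\gamma/4,1/3)$-certifier would therefore force the two distributions of the data to be at total variation distance at least $1/3-0.02$.

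When $W\ne W'$, the trajectory does not depend on the labels. When $W=W'=i$, the pair $(Z,Y)$ equals $(1,1)$, $(1,0)$ or $(0,0)$ with probabilities
$$\frac1{d+1},\qquad\frac{g(i)}{d+1},\qquad\frac{d-g(i)}{d+1}.$$
These are affine in $g(i)$. Given all values of $(W,W')$, identity (10) shows that the two priors produce the same distribution of data, unless some event $W=W'=i$ occurs at least $d$ times. For $N\le K^{2-1/d}/2$, this has probability at most $K(N/K^2)^d\le1/4$, a contradiction. □

## Related work

Existing guarantees for factored environments rest on estimating transition components. This holds with known structure (Simão and Spaan 2019a; Uehara and Sun 2022; Schnitzer, Abate, and Parker 2025) and with learned structure (Hallak et al. 2015; Simão and Spaan 2019b). When all tables are small and independent, these methods remain preferable to ours. Liu, Wright, and White (2023) avoid modeling an exogenous process by reusing its recorded trajectories, given a model of the controlled part. We allow many unknown sources that interact with each other and with the policy.

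In causal inference, Bhattacharyya et al. (2021) efficiently learn entire interventional distributions, with sample bounds exponential in the size of the confounded components. They ask whether the dependence on this and other parameters can be improved. Corollary 1 removes it for expectations under a single intervention, with a different positivity assumption and no bound on running time. Robins and Ritov (1997) and Zeng et al. (2024) show that adjusting for unrestricted high-dimensional covariates can require very large samples even under positivity. In our terms, their models contain a table as large as the covariate space. Proposition 2 adapts their type of construction.

The sharpness of two-point bounds for linear functionals on convex models is due to Donoho and Liu (1991), with refinements by Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Compton and Valiant (2025) study the question for location estimation. The general route to nonconvex models uses metric entropy (Le Cam 1973), which can be exponential in $L$ here. Theorem 1 extends the two-point principle to multilinear models at polynomial cost, and Theorem 4 determines that cost.

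Several ingredients of our proofs come from other areas. Step 2 of Proposition 1 is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), in a form close to that of Brandão and Harrow (2013). Charging prediction errors to the entropy of an auxiliary variable follows Russo and Van Roy (2016), and Bubeck et al. (2015) combine this idea with the minimax theorem. The variable $J$ in Theorem 3 is geometric resampling (Neu and Bartók 2013). Theorem 4 combines birthday repetition (Aaronson, Impagliazzo, and Moshkovitz 2014) with moment matching (Lepski, Nemirovski, and Spokoiny 1999).

## Conclusions and Future Work

We showed that a factored environment need not be learnable for its behavior policy to be safely improved. Under convex prior knowledge, the hardest pair of environments determines the cost of certification up to a polynomial. The worst-case cost is $L^2/h^4$, up to logarithms.

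Polynomial running time cannot be expected at this level of generality. Suppose that the log shows the image of a hidden string under a one-way permutation, and that a candidate's return is a hard-core bit of that string. Then $h(\epsilon)\ge\epsilon$, yet an efficient certifier would predict the bit. It would be valuable to find broad classes in which the tests can be computed efficiently. The best powers of $n$, $L$ and $\epsilon$ in Theorem 2 also remain open.
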